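# One transition to spare: identifying mixtures of Markov chains on sparse graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mixture of $L$ Markov chains moves on a directed graph, and we observe the distribution of its first three states. We show that if every state has at least $L$ successors, almost every mixture is determined up to finitely many possibilities. If the graph is also strongly connected, a **single** additional transition, out of any state with at least $L-1$ predecessors, makes the mixture unique.

Neither transition count can be lowered by one. The results hold for any number of states, and they extend to the cores of graphs that have low-degree states.

## 1 Prologue

Visitors to a website have different habits. We model each habit by a Markov chain, and record a few clicks from each visitor without learning which chain produced them. Can we recover the chains?

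Two consecutive states never suffice, because any distribution of pairs is explained by a single chain. Three states can suffice. The known guarantees, however, rest on rank conditions on the unknown chains, and sparse graphs often violate them. On such graphs the answer can depend on very little.

**Example 1.** A walker moves on the sites $1,\dots,N$, with $N\ge3$. It always steps left or right, except that an attempt to leave the interval keeps it in place. There are two kinds of walker, each with its own starting distribution and site-dependent step probabilities.

We will see that on an open set of parameters, a different pair of walkers produces exactly the same distribution of three-state trails. Now allow the walker to pause at one interior site. Almost every pair becomes identifiable, at every site, however large $N$ is. ∎

Our goal is to explain this behavior for general graphs and any number of chains.

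## 2 Introduction

Suppose every state has exactly $L$ successors. Each transition carries $L$ unknowns, one per chain, and begins $L$ observable trails. So there are as many equations as unknowns.

This count does not tell us whether the equations are independent. Nor does it tell us whether a small surplus in one place can exclude false solutions elsewhere. We prove both.

> With $L$ successors at every state, three-state trails leave finitely many mixtures. In a strongly connected graph, one more successor at a single state with at least $L-1$ predecessors leaves only one.

### 2.1 Insight

The trails through a given middle state form a matrix of rank at most $L$. A competing mixture amounts to a change of basis in its factorization, so it gives one invertible $L\times L$ matrix per state. We must show that all these matrices are the same permutation.

Each transition requires two matrices to agree on one generic vector. If that requirement is redundant, the matrices do not depend on the vector, and so they agree on every vector. This stronger conclusion makes other requirements redundant, and the argument spreads through the graph.

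### 2.2 Organization

Earlier work is discussed in §3. The setup, assumptions and results occupy §§4–6. We prove finiteness in §7, uniqueness in §8 and sharpness in §9. In §10 we treat low-degree states and exceptional mixtures.

## 3 Preamble

Gupta, Kumar and Vassilvitskii [3] gave a spectral algorithm for recovering a mixture from three-state trails. Factoring at the middle state and comparing the factorizations is their idea. On $n$ states, their guarantee requires a matrix with $2nL$ rows, and one nonzero column per transition, to have a left kernel of dimension $L$. It therefore needs at least $(2n-1)L$ transitions. Spaeh and Tsourakakis [9] relaxed this kernel condition to accommodate disconnected chains.

Other results use longer observations, either panels of more than three states [4, 5] or trajectories whose length scales with the mixing time [6]. We know of no earlier criterion for three-state trails that depends only on the degrees and connectivity of the graph. Ours applies to graphs with as few as $nL+1$ transitions. It concerns generic identifiability in the sense of [1], and does not supply an efficient algorithm.

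Several tools come from other settings. Pimentel-Alarcón [7] combines a Hall-type count for a minimal observation pattern with one redundant generic observation to show that incomplete vectors lie in a common subspace. Deducing global uniqueness from redundant local uniqueness is also a technique of rigidity theory [2, 10]. So is specializing constraints to coordinate vectors [11]. Our counting arguments use Rado's theorem [8].

Two applications motivate the sparse setting.

**M1. Walks on networks.** Road maps and hyperlink graphs can have many states and few transitions per state. Our conditions can be read directly from the observed transitions.

**M2. Higher-order chains.** A chain of order $r$ on $q$ symbols is a first-order chain on a de Bruijn graph. That graph has $q^r$ states, each with only $q$ successors.

## 4 Setup

### 4.1 Mixtures and trails

Let $\mathcal G=(V,E)$ be a directed graph on $n$ states. Loops are allowed, parallel edges are not, and every state has a successor. A loop makes a state its own successor and predecessor. We write $e=ij$ for an edge from $i$ to $j$, $h(e)=j$ for its head, and $\mathrm{out}(i)$ for the edges leaving $i$.

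Fix $L\ge2$. A *mixture* consists of vectors $s_i$ and $m_e$, each with $L$ entries, such that
$$\sum_{e\in\mathrm{out}(i)}m_e=\mathbf 1\qquad\text{for every }i.$$
Here $s_i^l$ is the probability of choosing chain $l$ and starting at $i$, and $m_e^l$ is the transition probability of chain $l$ along $e$. Put $S_i=\operatorname{diag}(s_i)$, and define the *flow* on $e=ij$ by $f_e=S_im_e$. Then $s_i=\sum_{e\in\mathrm{out}(i)}f_e$.

We observe the trail probabilities
$$P(e,e')=f_e^{\mathsf T}m_{e'},\qquad e'\in\mathrm{out}(h(e)).\tag{1}$$
They also determine
$$s_i^{\mathsf T}m_e=\sum_{e'}P(e,e'),\qquad e\in\mathrm{out}(i).\tag{2}$$
A *competitor* is any mixture $(s',m')$ with the same $P$. A *relabeling* applies one permutation matrix to all the $s_i$ and $m_e$.

### 4.2 Generic mixtures

In the proofs we allow complex entries and drop the normalization $\sum_i\mathbf 1^{\mathsf T}s_i=1$. Mixtures then form an affine space of dimension $L|E|$.

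A family of numbers is *generic* if it is algebraically independent over $\mathbb Q$. A mixture is generic if the entries of its flows are. Almost every positive mixture is generic. Our conclusions are unchanged by a common scaling of the $s_i$, so they also hold for almost every normalized mixture.

We will repeatedly use the following fact. If a matrix of rational functions over $\mathbb Q$ has full column rank at one point, it has full column rank at every generic point.

## 5 Assumptions

**A1.** The chains move on a common graph $\mathcal G$.

The observer need not know $\mathcal G$. Suppose a competing probability mixture has a chain that can leave $i$ along a non-edge. That chain is never at $i$ in the first two positions of a trail. Its transitions from $i$ can thus be moved onto $\mathcal G$ without changing $P$. Our uniqueness conclusions give $s_i'^{\,l}>0$, so no such change was actually needed. Competitors with fewer chains are included by adding chains of weight zero.

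**A2.** The true mixture is generic. In particular, the starting distribution depends on the chain; see §10.2.

**A3.** Every state has at least $L$ successors.

**A4.** The graph is strongly connected.

We assume A1 throughout and A2 in all our positive results. We invoke A3 and A4 by name.

## 6 Results

> **Theorem 1 (One transition to spare).** Assume A3 and A4. Suppose some state has at least $L+1$ successors and at least $L-1$ predecessors. Then every competitor of a generic mixture, even a complex one, is a relabeling of it.

The predecessor condition is automatic if $L=2$ or if every edge can be reversed. If all states have at least $L+1$ successors, some state satisfies it by averaging.

The proof rests on our second result, which needs no connectivity.

> **Theorem 2 (Finiteness).** Under A3, a generic mixture has finitely many competitors. Each is generic, and its entries are algebraic over $\mathbb Q(P)$.
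>
> If instead $\sum_{e}|\mathrm{out}(h(e))|<L|E|$, almost every positive mixture has infinitely many positive competitors.

For example, consider a strongly connected graph in which one state has $L-1$ successors and all others have $L$. It falls under the second statement, so A3 cannot be weakened even at one state. The spare transition cannot be omitted either.

> **Theorem 3 (None to spare).** For all $n>L\ge2$, there is a strongly connected graph on $n$ states, each with exactly $L$ successors, on which a nonempty open set of positive mixtures have positive competitors that are not relabelings.

**Example 2.** On any strongly connected graph with exactly $q$ successors per state, the theorems give the following.

| Number of chains | Competitors of almost every mixture |
|---|---|
| $L<q$ | only relabelings |
| $L=q$ | finitely many |
| $L>q$ | infinitely many |

This applies to de Bruijn graphs. Hence, for every order $r\ge1$, almost every mixture of fewer than $q$ order-$r$ chains on $q$ symbols is identified by its first $r+2$ symbols. ∎

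Finally, states of low degree do not prevent us from identifying the well-connected part of a graph.

> **Theorem 4 (Cores).** Let $K\subseteq V$ induce a graph satisfying the hypotheses of Theorem 1. Suppose each state of $K$ with a successor outside $K$ has at least $L-1$ predecessors in $\mathcal G$. Then, after one relabeling, every competitor of a generic mixture satisfies $s_i'=s_i$ and $m_e'=m_e$ for all $i\in K$ and $e\in\mathrm{out}(i)$.

The $L$-core of an undirected graph is its largest subgraph of minimum degree at least $L$. Theorem 4 applies to every component of the $L$-core that is not $L$-regular.

## 7 Finiteness

### 7.1 A linear system

Let $X$ be an $L\times L$ matrix with zero column sums, and let $S=\operatorname{diag}(s)$ be invertible. Define
$$Y(X,s)=\operatorname{diag}(Xs)S^{-1}-SX^{\mathsf T}S^{-1}.$$
This matrix also has zero column sums, and
$$Y(X,s)[l,a]=-\frac{s^l}{s^a}X[a,l]\qquad(l\ne a).\tag{3}$$

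The following lemma is the main ingredient of both Theorems 1 and 2.

> **Lemma 1.** Consider a directed graph without parallel edges on a disjoint union $U\cup Z$. Each vertex of $U$ has exactly $L$ outgoing edges, and those of $Z$ have none. Let the vectors $(s_i)_{i\in U}$ and $(f_e)$ be jointly generic. If matrices $X_i$ with zero column sums satisfy $X_i=0$ on $Z$ and
> $$\bigl(X_j-Y(X_i,s_i)\bigr)f_e=0\qquad\text{for every edge }e=ij,\tag{4}$$
> then all $X_i$ vanish.

Here $s_i$ is not tied to the flows. We restore that relation in §7.4. We prove the lemma by induction on $L$, using the following criterion.

**Rado's theorem [8].** *Let $(R_e)_{e\in F}$ be spaces of linear forms in $|F|$ unknowns. One can choose linearly independent forms, one from each $R_e$, if and only if the following holds. For every $F'\subseteq F$, the common zero set of all forms in the spaces $R_e$, $e\in F'$, has dimension at most $|F\setminus F'|$.*

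We call the edges of $F\setminus F'$ *omitted*.

### 7.2 Two chains

*Proof of Lemma 1 for $L=2$.* Write $x_i=X_i[2,1]$, $y_i=X_i[1,2]$ and $w_i=s_i^1/s_i^2$. Equation (4) becomes
$$f_e^1\,(x_j+y_i/w_i)-f_e^2\,(y_j+w_ix_i)=0.$$
Let $R_e$ be spanned by the two forms in parentheses. Given $F'$, we must bound the solution space of
$$\binom{x_j}{y_j}=T_i\binom{x_i}{y_i}\quad(ij\in F'),\qquad T_i=-\begin{pmatrix}0&1/w_i\\ w_i&0\end{pmatrix}.\tag{5}$$

Let $W$ be a connected component of $(U\cup Z,F')$, ignoring directions. Since each $T_i$ is invertible, the solutions on $W$ have dimension $\delta\le2$, and $\delta=0$ if $W$ meets $Z$. So assume $W\subseteq U$. It suffices to find $\delta$ omitted edges with tails in $W$.

If both edges out of some vertex are omitted, we are done. Otherwise $F'$ contains a simple directed cycle in $W$. The product $T$ of the matrices $T_i$ around it is either antidiagonal, or diagonal with two nonconstant Laurent monomials in the $w_i$ as entries. Thus $T\neq I$ and $\delta\le1$. We are again done unless no edge out of $W$ is omitted.

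In that last case, suppose (5) has a nonzero solution on $W$. The matrix $T$ fixes no coordinate vector, and (5) keeps $x_iy_i$ constant on $W$. So all $x_i$ and $y_i$ are nonzero there. The ratios $\rho_i=y_i/x_i$ satisfy
$$\rho_i\rho_j=w_i^2\qquad\text{for every edge }ij\text{ with }i\in W.$$
In particular, the two successors of a vertex have the same ratio.

Take a strongly connected set $W_0\subseteq W$ that is closed under successors. Each vertex of $W_0$ has a predecessor in $W_0$, and so shares its ratio with another vertex of $W_0$. Hence $\rho$ takes at most $|W_0|/2$ values on $W_0$. These values generate a field containing the $|W_0|$ algebraically independent numbers $w_i^2$, which is impossible. Therefore $\delta=0$.

Rado's theorem now gives vectors $f_e$ for which (4) has full rank. Generic ones work too. ∎

### 7.3 One chain at a time

*Proof of Lemma 1 for $L\ge3$.* Put $d=L-1\ge2$. It suffices to find one choice of the $f_e$ that works.

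For each $i\in U$, choose an outgoing edge that is not a loop, and call its head $\sigma(i)$. Give these edges the last coordinate vector. Let $F$ be the set of remaining edges, and give each $e\in F$ the vector $(\varphi_e,0)$, with generic $\varphi_e\in\mathbb C^d$.

For $i\in U$ and $l\le d$, set
$$w_i^l=s_i^l/s_i^L,\qquad z_i^l=X_i[l,L]/w_i^l.$$
By (3), the chosen edge out of $j\in U$ gives
$$X_{\sigma(j)}[l,L]=-w_j^l\,X_j[L,l].\tag{6}$$
Substituting this into the last row of (4) gives, for $e=ij\in F$,
$$\sum_{l=1}^d\varphi_e^l\Bigl(z_i^l-\frac{w_{\sigma(j)}^l}{w_j^l}\,z_{\sigma(j)}^l\Bigr)=0.\tag{7}$$
The second term in parentheses is absent if $j$ or $\sigma(j)$ lies in $Z$. There are $d|U|$ equations and $d|U|$ unknowns. Let $R_e$ be spanned by the $d$ forms in parentheses.

Fix $F'\subseteq F$ and one index $l$, which we drop from the notation. Consider the system
$$z_i=\frac{w_{\sigma(j)}}{w_j}\,z_{\sigma(j)}\qquad(ij\in F').\tag{8}$$
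Each equation either sets an unknown to zero or makes it a nonzero multiple of an unknown. The solution space therefore has a basis with disjoint supports. We claim that each such support $W$ contains the tails of at least $d$ omitted edges.

Let $z$ be the basis solution supported on $W$, and suppose it takes $c\ge1$ distinct values there. Let $J$ be the set of heads of edges of $F'$ with tails in $W$. For $j\in J$, equation (8) forces $j\in U$ and $\sigma(j)\in W$.

The pairs $\{j,\sigma(j)\}$, $j\in J$, form a loopless graph in which no vertex of $J$ is isolated. A spanning forest of this graph has at least $|J|/2$ edges. The ratios $w_{\sigma(j)}/w_j$ along the forest are algebraically independent. By (8), they lie in the field generated by the ratios of the $c$ values, whose transcendence degree is at most $c-1$. Hence
$$|J|\le2(c-1).$$

Choose one vertex of $W$ for each of the $c$ values. The edges of $F'$ leaving these vertices have distinct heads, because the head determines the value at the tail and there are no parallel edges. Thus, of the $dc$ edges of $F$ leaving them, at least
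$$dc-2(c-1)=d+(d-2)(c-1)\ge d$$
are omitted. This proves the claim.

For each $l$, the solutions of (8) therefore have dimension at most $|F\setminus F'|/d$. Summing over $l$ verifies Rado's condition, so (7) forces $z=0$.

By (6) and the zero column sums, the last row and column of every $X_i$ now vanish. The remaining $d\times d$ blocks satisfy (4) on $F$, with the vectors $\varphi_e$ and the first $d$ entries of the $s_i$. They vanish by induction. ∎

### 7.4 Several edges at once

Multiplying the $f_e$ by nonzero scalars does not change (4). The $L$ generic vectors leaving $i$ form a basis in which $s_i$ has no zero coordinate. We can therefore rescale them to sum to $s_i$. We call the result a *test point*. At a test point, the conclusion of Lemma 1 still holds.

A *bundle* at $i$ is a nonempty subset of $\mathrm{out}(i)$ with one distinguished edge, its *leader*.

**Corollary 1.** *Take a generic mixture and disjoint sets $U,Z\subseteq V$. At each $i\in U$, choose $L$ disjoint bundles. Assign their edges targets $\tau(e)\in U\cup Z$, so that the $L$ leaders at $i$ have distinct targets. If matrices $X_i$ with zero column sums vanish on $Z$ and satisfy*
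$$\sum_{e\in b}\bigl(X_{\tau(e)}-Y(X_i,s_i)\bigr)f_e=0$$
*for every chosen bundle $b$ at every $i\in U$, then they vanish on $U$.*

*Proof.* The coefficients are rational in the flows. Set all non-leader flows out of $U$ to zero. Choose the leader flows to be a test point for the graph defined by the targets. The system has full rank there, and hence generically. ∎

### 7.5 Proof of Theorem 2

Choose a subgraph $\mathcal D$ with exactly $L$ edges out of every state. Put a test point on $\mathcal D$ and zero flow elsewhere. We show that the differential of $f\mapsto P$ is injective at this point. Let dots denote a tangent vector with $\dot P=0$.

At each state, the vectors $m_{e'}$ on the edges of $\mathcal D$ form a basis. For $e\notin\mathcal D$, equation (1) therefore gives $\dot f_e=0$, and so $\dot m_e=0$.

Define $X_j$ by $\dot m_{e'}=-X_j^{\mathsf T}m_{e'}$ for the edges $e'\in\mathcal D$ leaving $j$. Summing over these edges gives $X_j^{\mathsf T}\mathbf 1=0$. Differentiating (1) and (2) gives
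$$\dot f_e=X_{h(e)}f_e,\qquad \dot s_i=X_is_i.$$
On the other hand, differentiating $f_e=S_im_e$ gives $\dot f_e=Y(X_i,s_i)f_e$. Thus (4) holds, all $X_i$ vanish, and $\dot f=0$.

It follows that, for a generic mixture, $\mathbb Q(P)$ has transcendence degree $L|E|$. A competitor has only $L|E|$ coordinates, and $P$ is polynomial in them. So the competitor is generic and algebraic over $\mathbb Q(P)$. The competitors thus form a countable complex algebraic set, which must be finite.

For the second statement, there are fewer trail probabilities than flow coordinates. By the constant rank theorem, a positive-dimensional fiber passes through almost every positive mixture. ∎

## 8 One to spare

Assume the hypotheses of Theorem 1, and let $o$ be the state with the spare transition. Fix a generic mixture and a competitor $(s',m')$. By Theorem 2, the competitor is generic as well.

### 8.1 A change of basis at every state

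Partition each $\mathrm{out}(i)$ into $L$ bundles. Write $m_b=\sum_{e\in b}m_e$ and $f_b=\sum_{e\in b}f_e$. At each state, both $(m_b)$ and $(m_b')$ are bases. Define the invertible matrix $A_i$ by $A_i^{\mathsf T}m_b'=m_b$.

Summing over the bundles, and then using (1) and (2), we get
$$A_i^{\mathsf T}\mathbf 1=\mathbf 1,\qquad f_e'=A_{h(e)}f_e,\qquad s_i'=A_is_i.$$
Set
$$B_i=\operatorname{diag}(A_is_i)\,A_i^{-\mathsf T}S_i^{-1}.\tag{9}$$
Then $f_b'=S_i'm_b'=B_if_b$. Hence every bundle $b$ of the partition at $i$ satisfies
$$\sum_{e\in b}\bigl(A_{h(e)}-B_i\bigr)f_e=0.\tag{10}$$

**Lemma 2.** *At $o$, equation (10) holds for every one-edge bundle.*

*Proof.* The vector $s_o$ and the flows entering $o$ span $\mathbb C^L$. Indeed, there are at least $L-1$ such flows, and $s_o$ involves a non-loop outgoing flow that is independent of them.

For each of these spanning vectors $v$ and each $e\in\mathrm{out}(o)$, equations (1) and (2) give $v^{\mathsf T}m_e=(A_ov)^{\mathsf T}m_e'$. Thus $m_e'=A_o^{-\mathsf T}m_e$, and so $f_e'=B_of_e$. ∎

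### 8.2 Moving the true mixture

Let $\Omega$ be the algebraic closure of $\mathbb Q(f)$ in $\mathbb C$. By Theorem 2 it contains all entries of the competitor. Since the flows are generic, any assignment of vectors $\partial f_e\in\Omega^L$ extends to a derivation $\partial$ of $\Omega$. For such a derivation, put
$$X_i=(\partial A_i)A_i^{-1}.$$
These matrices have zero column sums.

**Lemma 3.** *Suppose a bundle $b$ at $i$ satisfies (10). Suppose also that $\partial s_i=0$ and that, for some scalar $c$, $\partial f_e=cf_e$ for all $e\in b$. Then*
$$\sum_{e\in b}\bigl(X_{h(e)}-Y(X_i,s_i')\bigr)f_e'=0.$$

*Proof.* We have $\partial s_i'=X_is_i'$ and $\partial(A_i^{-\mathsf T})=-X_i^{\mathsf T}A_i^{-\mathsf T}$. So (9) gives $\partial B_i=Y(X_i,s_i')B_i$.

Now differentiate (10). The terms containing $\partial f_e$ sum to $c$ times its left side, and so vanish. In the remaining terms, substitute $A_{h(e)}f_e=f_e'$ and $B_if_b=f_b'$. ∎

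These are the equations of Corollary 1, evaluated at the competitor. We use them with three different derivations.

### 8.3 From one vector to all vectors

> **Lemma 4.** $A_j=B_o$ for every successor $j$ of $o$.

*Proof.* Let $e_0=oj$, and choose $L$ other edges $e_1,\dots,e_L$ out of $o$. Given $u\in\Omega^L$, choose scalars $c_a$ with $\sum_ac_af_{e_a}=-u$. Set
$$\partial f_{e_0}=u,\qquad \partial f_{e_a}=c_af_{e_a}\quad(1\le a\le L),$$
and $\partial f_e=0$ on all other edges. Then every $\partial s_i$ is zero.

Apply Lemma 3 and Corollary 1 with $U=V$, $Z=\emptyset$ and $\tau=h$. At $o$ use the bundles $\{e_1\},\dots,\{e_L\}$, and elsewhere use the partitions. We obtain $\partial A_i=0$ for all $i$, and hence $\partial B_o=0$.

Differentiating $(A_j-B_o)f_{e_0}=0$ now gives $(A_j-B_o)u=0$, and $u$ was arbitrary. ∎

### 8.4 The first permutation

> **Lemma 5.** If $j$ is a successor of $o$, then $A_j$ is a permutation matrix.

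*Proof.* Choose a scalar $c_b$ for each bundle in the partition at $j$, and set $\partial f_e=c_bf_e$ for $e\in b$. Set $\partial f_e=0$ outside $\mathrm{out}(j)$. Lemma 3 then applies at every state of $U=V\setminus\{j\}$.

We remove $X_j$ from the resulting equations. The state $o$ has at least $L$ successors $k\neq j$, and Lemma 4 gives $X_k=X_j$ for each of them. If $i\in U$ has an edge to $j$, assign that edge one of these states as its target. If the edge is a leader, choose the target to differ from the heads of the other $L-1$ leaders at $i$. All other edges keep their heads as targets.

Corollary 1, with $Z=\emptyset$, gives $\partial A_i=0$ on $U$. By Lemma 4, $\partial A_j=0$ too. Differentiating (10) at $j$ gives $(\partial B_j)f_b=0$ for all $L$ bundles, so $\partial B_j=0$.

By (9), $B_jS_jA_j^{\mathsf T}$ is diagonal. Hence so is its derivative
$$B_j\operatorname{diag}(\partial s_j)A_j^{\mathsf T}.$$
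We can choose the $c_b$ to make $\partial s_j=\sum_bc_bf_b$ the $l$th coordinate vector. The outer product of the $l$th columns of $B_j$ and $A_j$ is therefore diagonal. Both columns are nonzero, so each has exactly one nonzero entry.

This holds for every $l$. Since $A_j$ is invertible and its columns sum to one, it is a permutation matrix. ∎

### 8.5 From one state to the next

> **Lemma 6.** If $A_j$ is a permutation matrix $\Pi$, then $A_k=\Pi$ for every successor $k$ of $j$.

*Proof.* Equation (9) gives $B_j=\Pi$. So every derivation annihilates $A_j$ and $B_j$.

Set $\partial f_{jk}=u$, and $\partial f_e=0$ on all other edges. Apply Lemma 3 and Corollary 1 with $U=V\setminus\{j\}$, $Z=\{j\}$ and $\tau=h$. All $\partial A_i$ vanish. Differentiating (10) for the bundle containing $jk$ gives $(A_k-\Pi)u=0$, for arbitrary $u$. ∎

### 8.6 Proof of Theorem 1

By Lemma 5, some $A_j$ is a permutation matrix $\Pi$. By Lemma 6 and strong connectivity, $A_i=\Pi$ at every state. Thus $f_e'=\Pi f_e$ on every edge and $s_i'=\Pi s_i$ at every state. It follows that $m_e'=\Pi m_e$. ∎

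## 9 None to spare

We prove Theorem 3 by producing a second solution of (10) close to the identity.

### 9.1 The graph

Let $N=n-L+2\ge3$. Take states $1,\dots,N$, together with *hubs* $v_3,\dots,v_L$. There are no hubs if $L=2$. Every state $i$ has one edge of each color $a\in\{1,\dots,L\}$, with head $\sigma_a(i)$ defined as follows.

- For $1\le i\le N$, let $\sigma_1(i)=\max(i-1,1)$ and $\sigma_2(i)=\min(i+1,N)$.
- For a hub $v$, let $\sigma_1(v)=1$ and $\sigma_2(v)=2$.
- For $a\ge3$ and every state $i$, let $\sigma_a(i)=v_a$.

This graph is strongly connected and has $L$ distinct successors per state. For $L=2$ it is the graph of Example 1.

Let $A=(A_i)$ be matrices near the identity whose columns sum to one, and define $B_i$ by (9). The columns of $B_i$ also sum to one. Let $\Psi_f(A)$ list the vectors $(A_j-B_i)f_{ij}$, omitting coordinate $a$ on an edge of color $a$. The omitted coordinate is determined by the others. Thus $\Psi_f=0$ is a square system in the off-diagonal entries of the $A_i$, and $A=I$ always solves it.

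Any solution gives a competitor
$$s_i'=A_is_i,\qquad m_{ij}'=A_i^{-\mathsf T}m_{ij},\qquad f_{ij}'=A_jf_{ij}.\tag{11}$$
Let $D(f)$ be the Jacobian determinant of $\Psi_f$ at $I$.

### 9.2 A change of sign

**Lemma 7.** *There is a nonnegative flow $f^0$, with all $s_i$ positive, such that $I$ is an isolated complex zero of $\Psi_{f^0}$ and $D$ takes both signs at positive flows arbitrarily close to $f^0$.*

*Proof.* Consider flows in which chain $a$ uses only the edges of color $a$. Up to positive factors, the equations are
$$A_{\sigma_a(i)}[l,a]=B_i[l,a]\qquad(l\ne a).\tag{12}$$
Again up to positive factors, their linearization at $I$ is
$$X_i[a,l]+\frac{s_i^a}{s_i^l}X_{\sigma_a(i)}[l,a]=0.$$
Its determinant is a product over the cycles of the map $(i,a,l)\mapsto(\sigma_a(i),l,a)$. In our graph all these cycles have length two.

Put $w_i=s_i^1/s_i^2$. The color pair $\{1,2\}$ contributes the factors $1-w_{i+1}/w_i$ for $1\le i<N$. Any other pair $\{l,a\}$, with $a\ge3$, contributes the single factor
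$$1-\frac{s_{v_a}^l\,s_k^a}{s_{v_a}^a\,s_k^l},\qquad k=\sigma_l(v_a)\ne v_a.$$
Choose positive $s_i$ so that $w_1=w_2$ and all other factors are nonzero. This defines $f^0$. Varying $w_1$ changes the sign of $D$. By continuity, both signs also occur at nearby strictly positive flows.

It remains to show that $I$ is isolated. The equations (12) for pairs other than $\{1,2\}$ hold whenever the unknowns for those pairs vanish. Their Jacobian in those unknowns is invertible at $I$. By the implicit function theorem, those unknowns vanish in every nearby solution.

Write $x_i=A_i[2,1]$, $y_i=A_i[1,2]$ and $\Delta_i=1-x_i-y_i$. Computing (9) on the remaining $2\times2$ blocks gives
$$x_{\sigma_1(i)}=-\frac{y_i}{w_i}\Bigl(1+\frac{(1+w_i)x_i}{\Delta_i}\Bigr),\qquad
y_{\sigma_2(i)}=-w_ix_i\Bigl(1+\frac{(1+w_i^{-1})y_i}{\Delta_i}\Bigr).\tag{13}$$
Near $I$, the factors in parentheses are close to one. For $2\le i<N$ we have $w_i\neq w_{i+1}$, so the two equations linking $x_i$ and $y_{i+1}$ force both to vanish.

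In particular $x_2=0$, and so $x_1=-y_2/w_2$. Since $w_1=w_2$, the second equation at state 1 gives $x_1y_1=0$. The first equation at state 1 makes $x_1$ a nonzero multiple of $y_1$. Hence $x_1=y_1=y_2=0$. Finally, (13) forces $x_N$ and the unknowns at the hubs to vanish. ∎

### 9.3 Proof of Theorem 3

Take a small closed complex ball around $I$ containing no other zero of $\Psi_{f^0}$. For $f$ near $f^0$, the map $\Psi_f$ has no zero on its boundary. Its zeros inside form a compact analytic set, which is finite. So $I$ remains isolated.

The positive flows in a small ball around $f^0$ form a connected set. On this set, the rational function $D$ takes both signs and has a nowhere dense zero set. Some positive flow $f^1$ in it is therefore a limit of flows of each sign.

Choose a closed real ball $\mathcal B$ around $I$ containing no other zero of $\Psi_{f^1}$. Make it small enough that, for $A\in\mathcal B$ and $f$ near $f^1$, the flows in (11) are positive and too close to $f$ to be a nontrivial relabeling.

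The Brouwer degree of $\Psi_f$ on $\mathcal B$ is constant for $f$ near $f^1$. On a nonempty open set of these flows, $D(f)$ is nonzero and its sign differs from that degree. For such $f$ there must be another zero $A\neq I$ in $\mathcal B$. The vectors $m_e$ out of each state form a basis, so (11) gives a different positive mixture. It has the same trails and is not a relabeling. ∎

## 10 About the assumptions

### 10.1 States with few successors

To restrict attention to a core, we reweight its internal transitions so that they account for the probability of leaving it. The same weights work for every competitor.

*Proof of Theorem 4.* Let $i\in K$ have a successor outside $K$. Let $F_i$ have as rows $s_i^{\mathsf T}$ and the transposed flows entering $i$. Let $M_i$ have the columns $m_e$, $e\in\mathrm{out}(i)$. By genericity and the degree hypotheses, both matrices have rank $L$. Equations (1) and (2) give $F_iM_i=F_i'M_i'$. So $F_i'$ has rank $L$, and
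$$\ker M_i=\ker M_i'.\tag{14}$$

Choose $L$ edges from $i$ into $K$. Give every other edge from $i$ into $K$ the weight $c_e=1$. Determine the weights of the chosen edges by
$$\sum_{e\in\mathrm{out}(i),\ h(e)\in K}c_em_e=\sum_{e\in\mathrm{out}(i)}m_e=\mathbf 1.$$
By (14), the same identity holds for $m'$. At states with no successor outside $K$, set all weights to one.

Now $(s_i,c_em_e)$ and $(s_i',c_em_e')$ are complex mixtures on the graph induced by $K$. Both have trail values $c_ec_{e'}P(e,e')$.

The map $f\mapsto(c_ef_e)$ is rational over $\mathbb Q$. When the flows leaving $K$ vanish, it simply returns the flows inside $K$. It is therefore dominant, so the first of the two new mixtures is generic. In particular every $c_e$ is nonzero.

Theorem 1 gives a permutation matrix $\Pi$ with $s_i'=\Pi s_i$ and $m_e'=\Pi m_e$ inside $K$. Each column of $M_i$ for an edge leaving $K$ is a combination of the $L$ chosen columns. So (14) extends the conclusion to those edges. ∎

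### 10.2 Exceptional mixtures

Some assumption like A2 is necessary. Suppose all $s_i$ equal one positive vector $s$, and write $S=\operatorname{diag}(s)$. For an orthogonal matrix $Q$ near $I$, put
$$A=\operatorname{diag}(Q\sqrt s)\,Q\,S^{-1/2}.$$
Then $A^{\mathsf T}\mathbf 1=\mathbf 1$ and $ASA^{\mathsf T}=\operatorname{diag}(As)$. Hence $s_i'=As$ and $m_e'=A^{-\mathsf T}m_e$ define a competitor, with flows $Af_e$. If the $m_e$ are positive and span $\mathbb R^L$, this gives a continuum of positive competitors, even on the complete graph.

## 11 Epilogue

We have shown that $L$ successors per state give finiteness, that one suitably placed transition gives uniqueness on a strongly connected graph, and that neither count can be lowered in general. Three questions remain open.

**P1.** Is the predecessor condition in Theorem 1 necessary when $L\ge3$? We use it only in Lemma 2.

**P2.** Which graphs with exactly $L$ successors per state nevertheless give uniqueness? Theorem 3 supplies failures for every $n>L$, but does not classify them.

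**P3.** Can the mixture be recovered stably and in polynomial time under the conditions of Theorem 1?

## 12 Symbols and references

| Symbol | Meaning | Section |
|---|---|---|
| $n,\ L$ | numbers of states and chains | 4.1 |
| $s_i,\ m_e,\ f_e$ | starting weights, transition probabilities and flows | 4.1 |
| $P$ | distribution of three-state trails | 4.1 |
| $X_i,\ Y(X_i,s_i)$ | infinitesimal changes of basis | 7.1 |
| $A_i,\ B_i$ | changes of basis for flows entering and leaving $i$ | 8.1 |
| $\partial$ | a derivation of the algebraic closure of $\mathbb Q(f)$ | 8.2 |

[1] E. S. Allman, C. Matias and J. A. Rhodes. Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics* 37, 2009.

[2] R. Connelly, T. Jordán and W. Whiteley. Generic global rigidity of body–bar frameworks. *Journal of Combinatorial Theory, Series B* 103, 2013.

[3] R. Gupta, R. Kumar and S. Vassilvitskii. On mixtures of Markov chains. *NeurIPS*, 2016.

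[4] A. Higgins and K. Jochmans. Identification of mixtures of dynamic discrete choices. *Journal of Econometrics* 237, 2023.

[5] H. Kasahara and K. Shimotsu. Nonparametric identification of finite mixture models of dynamic discrete choices. *Econometrica* 77, 2009.

[6] C. Kausik, K. Tan and A. Tewari. Learning mixtures of Markov chains and MDPs. *ICML*, 2023. arXiv:2211.09403.

[7] D. L. Pimentel-Alarcón. To lie or not to lie in a subspace. arXiv:1408.5544, 2014.

[8] R. Rado. A theorem on independence relations. *Quarterly Journal of Mathematics* 13, 1942.

[9] F. Spaeh and C. E. Tsourakakis. Learning mixtures of Markov chains with quality guarantees. *The Web Conference*, 2023. arXiv:2302.04680.

[10] S. Tanigawa. Sufficient conditions for the global rigidity of graphs. *Journal of Combinatorial Theory, Series B* 113, 2015.

[11] W. Whiteley. The union of matroids and the rigidity of frameworks. *SIAM Journal on Discrete Mathematics* 1, 1988.
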